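\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\def\vx{\mathbf{x}}
\def\rb{r_{\mathrm{b}}}

\title{Bounding the Reward of Learned Space Partitions\\ by Splitting the Budget Evenly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that learns space partitions spends samples to decide which half of its search space to keep. \citet{lamoo} proved a lower bound on the chance of drawing the optimum after $T$ such halvings with $K$ samples in total. Their proof optimizes the allocation of samples with a Lagrange multiplier and then estimates the multiplier by a differential inequality. In this paper, we prove the same bound in a few lines with neither step: we give each halving $K/T$ samples and use only $e^z\ge 1+z$. With one more elementary inequality, the argument also covers integer sample counts and gives the best constant in the exponent.
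\end{abstract}

\section{Introduction}

Black-box optimizers can save function evaluations by learning which parts of the search space to discard. LaMOO \citep{lamoo} applies this idea to multi-objective problems. The main theorem of that paper concerns an idealized procedure in which an oracle halves a set of $N$ candidates $T$ times. The more samples a step receives, the less likely it is to lose the optimum.

Mathematically, the theorem comes down to a lower bound on the value of
\begin{equation}
\max\ \prod_{t=1}^T\bigl(1-e^{-k_t/w_t}\bigr)
\qquad \mathrm{s.t.}\quad \sum_{t=1}^T k_t=K,\quad k_t\ge 0,
\label{eq:allocation}
\end{equation}
where $k_t$ is the number of samples at step $t$ and $w_t>0$ measures the difficulty of that step. The original proof solves this problem. Its Lemma~2 expresses the maximizer through a Lagrange multiplier, which is defined implicitly by a transcendental equation. Its Lemma~3 bounds the multiplier by differentiating that equation and integrating a differential inequality. The bound is then substituted into the optimal value and relaxed once more.

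A lower bound on a maximum needs only one feasible point, and we show that $k_t=K/T$ already gives the full theorem. The inequality $1-e^{-z}\ge e^{-1/z}$ replaces each factor in Eqn.~\ref{eq:allocation} by an exponential, and the exponents add up to exactly the claimed expression. The proof solves no optimization problem and needs no lemma.

\section{Related Work}

\textbf{Learned space partitions} have been used for architecture search \citep{lanas,lamoonas}, black-box optimization \citep{lamcts} and path planning \citep{lap3}. \citet{lanas} bound the size of the most promising region, while \citet{lap3} and \citet{adaptive} prove regret bounds in other models. The oracle model and Theorem~\ref{thm:reward} below are due to \citet{lamoo}, whose proof is the only earlier one we know. We keep its first step, a product of conditional probabilities, and its last, a geometric sum.

\textbf{Even budget splitting} is a familiar device, used for example in Sequential Halving \citep{karnin}. Closer to this paper, \citet[Appendix~A]{lamoo} follow their proof with a rough calculation suggesting that their optimal allocation is nearly constant in one asymptotic regime. That calculation rests on their Lagrangian analysis. We take the constant allocation as the starting point, for all parameter values.

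\textbf{Elementary inequalities.} We claim no novelty for the scalar inequalities used here. Lemma~\ref{lem:sharp}, which serves only the extension in Sec.~\ref{sec:extension}, is the known inequality $2^{-x}+2^{-1/x}\le 1$ for $x>0$; see \citet{kth} for two proofs by calculus. An equivalent fact underlies the usual choice of the number of hash functions in a Bloom filter \citep{bloom}.

\section{Learning Space Partitions: An Elementary Analysis}

\subsection{Problem Setting}

We use the model of \citet{lamoo}. A set $S_0$ of $N$ candidates contains an optimum $\vx^*$. Fix $\alpha\ge 0$, $\eta>0$, a budget $K>0$ and an integer $T$ with $1\le T\le\log_2 N$. Logarithms without a subscript are natural.

\begin{definition}[$(\alpha,\eta)$-Oracle]
\label{def:oracle}
On input a set $S\ni\vx^*$ and a sample count $k$, the oracle returns a subset of $S$ that has at most $|S|/2$ elements and contains $\vx^*$ with probability at least
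\[
1-\exp\left(-\frac{k}{\eta|S|^\alpha}\right).
\]
\end{definition}

An \emph{action sequence} consists of numbers $k_1,\dots,k_T\ge 0$ with sum $K$. As in the original proof, they may be real; Sec.~\ref{sec:extension} treats integers. The algorithm builds $S_0\supseteq S_1\supseteq\dots\supseteq S_T$, where $S_t$ is the output of the oracle on $(S_{t-1},k_t)$. The guarantee applies to every call whose input contains $\vx^*$, conditionally on the earlier calls.\footnote{The set $\{\vx^*\}$ cannot be halved without losing $\vx^*$. If it is reached before step $T$, the algorithm keeps it. The proofs are unaffected, since $\vx^*$ then survives surely and $|S_t|=1\le N/2^t$ at the remaining steps.}

The \emph{reward} $r$ is the probability that $\vx^*$ lies in $S_T$ and is picked by a uniform draw from $S_T$. When $|S_T|$ is not random, this is $P(\vx^*\in S_T)/|S_T|$. We write $r^*$ for the supremum of $r$ over action sequences, and $\rb:=1/N$ for the reward without partitioning.

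\subsection{Rewards under the uniform action sequence}

Let $\phi(\alpha,T):=\sum_{t=1}^{T}2^{-\alpha(t-1)}$. This equals $(1-2^{-\alpha T})/(1-2^{-\alpha})$ for $\alpha>0$, and $T$ for $\alpha=0$.

\begin{theorem}[\citealp{lamoo}, Theorem 1]
\label{thm:reward}
For every $(\alpha,\eta)$-oracle,
\begin{equation}
r^*\ \ge\ \rb\exp\left[\left(\log 2-\frac{\eta N^\alpha\phi(\alpha,T)}{K}\right)T\right].
\label{eq:main}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{sec:proofs}, shows that the uniform sequence $k_t=K/T$ already earns at least the right-hand side.

\textbf{Remarks.} Each part of the bound has a direct meaning. Step $t$ gains a factor of at least $2$ by halving the set, and it keeps $\vx^*$ with probability at least $\exp(-\eta|S_{t-1}|^\alpha/k_t)$. Eqn.~\ref{eq:main} is the product of these gains and losses.

\emph{The optimal sequence.} The sequence that \citet{lamoo} call optimal maximizes the product in Eqn.~\ref{eq:allocation}, which is the guaranteed survival probability of $\vx^*$. Our proof bounds this same product from below at the uniform sequence, so the bound holds for their sequence as well. Their formula for the maximizer is additional information, which the theorem does not assert and we do not derive.

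\subsection{Extension to Integer Samples and the Best Constant}
\label{sec:extension}

An actual algorithm draws a whole number of samples, and the original proof does not address rounding. A sharper scalar inequality leaves enough room to round at no cost.

\begin{theorem}
\label{thm:extension}
Let $c:=(\log 2)^2<1/2$.
\begin{enumerate}
\item[(a)] Eqn.~\ref{eq:main} remains true with $c\eta$ in place of $\eta$ on its right-hand side. No smaller constant works for all parameters and oracles.
\item[(b)] If $K\ge T$ is an integer, then every action sequence with $k_t\in\{\lfloor K/T\rfloor,\lceil K/T\rceil\}$ earns at least the right-hand side of Eqn.~\ref{eq:main}.
\end{enumerate}
\end{theorem}

The condition $K\ge T$ cannot be dropped for integer sequences. Without it some step receives no sample, and Definition~\ref{def:oracle} allows that step to discard $\vx^*$ with certainty.

\section{Conclusion}

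The reward bound of \citet{lamoo} follows from an even split of the budget and the inequality $e^z\ge1+z$. The same argument, with a sharper inequality, handles integer sample counts and multiplies the loss term in the exponent by the best possible factor $(\log 2)^2$. Like the original theorem, these results concern the greedy oracle model and not the full tree search of LaMOO.

\begin{thebibliography}{9}

\bibitem[Broder and Mitzenmacher(2004)]{bloom}
A.~Broder and M.~Mitzenmacher.
Network applications of Bloom filters: A survey.
\emph{Internet Mathematics}, 1(4):485--509, 2004.

\bibitem[Karnin et~al.(2013)]{karnin}
Z.~Karnin, T.~Koren, and O.~Somekh.
Almost optimal exploration in multi-armed bandits.
In \emph{ICML}, 2013.

\bibitem[KTH(n.d.)]{kth}
KTH Department of Mathematics.
Problem 73 \#3.7, solutions signed GJ and BG.
\url{https://math.kth.se/math/TOPS/S73.3.7.pdf} and
\url{https://www.math.kth.se/math/TOPS/S73.3.7A.pdf}.

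\bibitem[Sunkara and Tripathy(2025)]{adaptive}
R.~Sunkara and A.~Tripathy.
Adaptive partitioning schemes for optimistic optimization.
In \emph{ICML}, 2025. arXiv:2610.04039.

\bibitem[Wang et~al.(2019)]{lanas}
L.~Wang, S.~Xie, T.~Li, R.~Fonseca, and Y.~Tian.
Sample-efficient neural architecture search by learning action space.
arXiv:1906.06832, 2019.

\bibitem[Wang et~al.(2020)]{lamcts}
L.~Wang, R.~Fonseca, and Y.~Tian.
Learning search space partition for black-box optimization using Monte Carlo tree search.
In \emph{NeurIPS}, 2020. arXiv:2007.00708.

\bibitem[Yang et~al.(2021)]{lap3}
K.~Yang, T.~Zhang, et~al.
Learning space partitions for path planning.
In \emph{NeurIPS}, 2021. arXiv:2106.10544.

\bibitem[Zhao et~al.(2022)]{lamoo}
Y.~Zhao, L.~Wang, K.~Yang, T.~Zhang, T.~Guo, and Y.~Tian.
Multi-objective optimization by learning space partitions.
In \emph{ICLR}, 2022. arXiv:2110.03173.

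\bibitem[Zhao et~al.(2024)]{lamoonas}
Y.~Zhao, L.~Wang, and T.~Guo.
Multi-objective neural architecture search by learning search space partitions.
\emph{Journal of Machine Learning Research}, 25(177):1--41, 2024.

\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\begin{thmone}
For every $(\alpha,\eta)$-oracle, $r^*\ge \rb\exp\bigl[\bigl(\log 2-\eta N^\alpha\phi(\alpha,T)/K\bigr)T\bigr]$.
\end{thmone}

\begin{proof}
For $z>0$, the inequality $e^u\ge 1+u$ gives
\begin{equation}
e^{-z}+e^{-1/z}\ \le\ \frac{1}{1+z}+\frac{1}{1+1/z}\ =\ 1.
\label{eq:scalar}
\end{equation}
Take $k_t=K/T$ and put $w_t:=\eta(N/2^{t-1})^\alpha$. As long as $\vx^*$ survives, $|S_t|\le N/2^t$. So Definition~\ref{def:oracle} and Eqn.~\ref{eq:scalar} give
\begin{equation}
P(\vx^*\in S_t\mid \vx^*\in S_{t-1})\ \ge\ 1-e^{-k_t/w_t}\ \ge\ e^{-w_t/k_t}.
\label{eq:step}
\end{equation}
The sets are nested, so multiplying over $t$ yields
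\[
r^*\ \ge\ \frac{2^T}{N}\,P(\vx^*\in S_T)
\ \ge\ \frac{2^T}{N}\exp\left(-\frac{T}{K}\sum_{t=1}^T w_t\right)
\ =\ \rb\exp\left[\left(\log 2-\frac{\eta N^\alpha\phi(\alpha,T)}{K}\right)T\right].\qedhere
\]
\end{proof}

The main theorem is now proved. What follows is needed only for Sec.~\ref{sec:extension}.

\begin{lemma}
\label{lem:sharp}
With $c=(\log 2)^2$, we have $e^{-z}+e^{-c/z}\le 1$ for all $z>0$.
\end{lemma}

\begin{proof}
Put $y:=c/z$. By the Cauchy--Schwarz inequality,
\[
(e^z-1)(e^y-1)=\sum_{n\ge1}\frac{z^n}{n!}\,\sum_{n\ge1}\frac{y^n}{n!}
\ \ge\ \left(\sum_{n\ge1}\frac{(zy)^{n/2}}{n!}\right)^{2}=\bigl(e^{\log 2}-1\bigr)^2=1.
\]
Expanding gives $e^{z+y}\ge e^z+e^y$. Now divide by $e^{z+y}$.
\end{proof}

\begin{thmtwo}
(a) Eqn.~\ref{eq:main} holds with $c\eta$ in place of $\eta$ on its right-hand side, and $c$ is the smallest such constant. (b) For an integer $K\ge T$, every action sequence with $k_t\in\{\lfloor K/T\rfloor,\lceil K/T\rceil\}$ earns at least the right-hand side of Eqn.~\ref{eq:main}.
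\end{thmtwo}

\begin{proof}
Use Lemma~\ref{lem:sharp} instead of Eqn.~\ref{eq:scalar} in Eqn.~\ref{eq:step}. For any action sequence with all $k_t>0$, the same multiplication gives
\[
r\ \ge\ \frac{2^T}{N}\exp\left(-\sum_{t=1}^T\frac{c\,w_t}{k_t}\right).
\]
Taking $k_t=K/T$ proves the bound in (a). In (b), $K/T\ge1$ implies $k_t\ge\lfloor K/T\rfloor\ge K/(2T)$. Hence $c/k_t\le 2cT/K\le T/K$, which proves (b).

To see that $c$ is smallest, take $\alpha=0$, $N=2^T$ and $K=\eta T\log 2$. Let the oracle return exactly half of its input and, using fresh randomness, keep $\vx^*$ with probability exactly $1-e^{-k/\eta}$. Then $|S_T|=1$ and $r=\prod_t(1-e^{-k_t/\eta})$. Since $\log(1-e^{-z})$ is concave on $z>0$, the uniform sequence maximizes this product, so $r^*=2^{-T}=\rb$. A constant $c'<c$ would instead give
\[
r^*\ \ge\ \rb\exp\left[\left(\log 2-\frac{c'}{\log 2}\right)T\right]\ >\ \rb,
\]
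a contradiction.
\end{proof}

\end{document}
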